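# How Much Fine-tuning Can Pre-training Save? An Order-Optimal Trade-off for Unseen Nonconvex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server pre-trains before it knows which task its devices will face. We determine how much fine-tuning this can save when the task is drawn from a law $\Pi$ and tasks are related through Wasserstein distances. The setting is stochastic first-order access, in the worst case over smooth nonconvex losses of arbitrary dimension that are Lipschitz in the data. Let $\Lambda_n$ be the initial loss gap plus the expected length of a shortest path through $n$ random tasks, with distances scaled to loss units and capped at that gap. For every $\Pi$, as $\varepsilon\to0$ and up to universal constants, $M$ pre-training rounds and $N$ fine-tuning rounds suffice for $\varepsilon$-stationarity if and only if $M+nN\ge\rho\Lambda_n/\varepsilon^2$ for all $n$. Here $\rho$ is the smoothness constant. One algorithm attains the whole region, using data from sampled tasks and their distances but not $\Pi$ itself. A variant uses loss evaluations instead of distances and loses at most a logarithmic factor. For tasks uniform on a $k$-dimensional cube, $k\ge2$, we obtain non-asymptotic power laws for the computation, number of source tasks, and storage that pre-training requires.

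## I. Introduction

Edge learning increasingly runs in two stages. A server first trains on stored data, and devices later adapt the result to their own task by federated learning. The second stage uses scarce radio and battery resources, so the first is worthwhile to the extent that it shortens the second. Resource management over both stages depends on this trade-off.

Lyu *et al.* [1] posed the joint design problem for smooth nonconvex losses, measuring the shift between the stages by a Wasserstein distance. They allocate resources by minimizing a convergence bound that averages gradient norms over both stages. Restricted to the target stage, that bound is no better than the guarantee for training from scratch. It therefore leaves open how much fine-tuning can be saved, and at what cost.

Other work answers such questions under more structure. Power laws for transfer have been observed empirically [2], and the best division of computation has been analyzed for ridge regression [3]. Learned initializations have guarantees for convex losses [4]. Closest to our setting, Campagne *et al.* [5] pass models along a spanning tree of known tasks under a contraction assumption. Pan *et al.* [6] trade stored solutions against projected gradient steps, for example under strong convexity. Srinivas and Blum [7] use several warm starts when running time is bounded by the distance to a solution. Proxy losses also help when their Hessians are close to the target's [8].

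The assumptions of [1] provide none of this structure. Nearby tasks can have distant stationary points, and a model that is stationary for one task can start a long descent for its neighbor. Our algorithm accepts such descents but makes all tasks pay for them out of one shared loss budget. By symmetry, an unseen task pays only its share. The main contributions are as follows.

- First, we give a *relay* scheme that pre-trains on $n-1$ tasks sampled from $\Pi$ and then fine-tunes on a new one in $O(1+\rho\Lambda_n/(n\varepsilon^2))$ expected rounds. It needs the stored data to be grouped by task, and it uses distances between tasks.
- Next, we prove a matching converse for each task law as $\varepsilon\to0$. It is a worst-case bound over losses and data distributions, and it holds even if the server knows $\Pi$ and can query every task.
- Finally, we derive an order-optimal energy allocation for small $\varepsilon$ and fixed per-round costs, a variant that needs no distances, and scaling laws for uniform $k$-dimensional task families.

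Several ingredients are borrowed. Training on tasks one after another resembles Reptile [9], and charging a change of task to a Wasserstein distance is the step used in [1]. The task order comes from the a priori traveling salesman problem [10], and the leave-one-out argument follows [11]. The converse builds on the hidden chains of Carmon *et al.* [12] and the Bernoulli masking of Arjevani *et al.* [13]. Its geometry uses clustering by probability mass, as in [14], and moat packing [15].

Section II gives the model and Section III the trade-off. Section IV treats resource management, Section V gives the scaling laws, and Section VI concludes.

## II. System Model

### A. Tasks and Data

Tasks are points of a complete separable metric space $(\mathcal X,d)$ with a Borel probability law $\Pi$. Task $t$ has a data distribution $\mathcal P_t$ and expected loss
$$f_t(w)=\mathbb E_{z\sim\mathcal P_t}[l(w,z)],\qquad w\in\mathbb R^q .$$
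An *instance* specifies the model size $q$, a metric space of data, the loss $l$, and the distributions $\mathcal P_t$, subject to the assumptions of Section III-A.

### B. Pre-training and Fine-tuning

In one *round* on task $t$, a scheme submits a batch of models. For each it receives the loss and gradient on a fresh sample from $\mathcal P_t$. This is its only access to the loss. A federated stochastic gradient descent (SGD) round, in which devices split a mini-batch, is an example. Successive local steps count as separate rounds. Batch sizes may be adaptive, but are bounded by some $B_{\max}$ that does not depend on the instance.

During *pre-training*, the server runs rounds on tasks of its choice. A target $t\sim\Pi$ is then drawn independently. During *fine-tuning*, the devices know $t$ and the server's entire record. They run rounds on $t$ and output a model $\hat w$. Both stages may be randomized.

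A scheme is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f_t(\hat w)\|^2\le\varepsilon^2$ for every instance and every target $t$. It has *budget* $(M,N)$ if, on every instance, the expected numbers of pre-training and fine-tuning rounds are at most $M$ and $N$. The second expectation includes the draw of $t$.

### C. Energy Consumption

For fixed batch size, clock frequencies, powers, and channels, the model of [1] assigns an energy $e_{\rm p}$ to each pre-training round and $e_{\rm f}$ to each fine-tuning round. One pre-training followed by $D$ separate fine-tunings then costs $e_{\rm p}M+De_{\rm f}N$. The delay of each stage is proportional to its number of rounds.

## III. Convergence and Converse Analysis

### A. Assumptions and Definitions

We impose the four assumptions of [1] uniformly over tasks. The initial model is $0$. The letters $c,C$ denote positive universal constants unless stated otherwise.

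**Assumption 1** (Bounded gap): $f_t\ge0$ and $f_t(0)\le\Delta$.

**Assumption 2** (Smoothness): $\nabla f_t$ is $\rho$-Lipschitz.

**Assumption 3** (Variance): For $z\sim\mathcal P_t$, the gradient $\nabla l(w,z)$ has mean $\nabla f_t(w)$ and variance at most $\alpha^2$.

**Assumption 4** (Wasserstein shift): The loss is $\tilde\rho$-Lipschitz in $z$, and $\tilde\rho\,W(\mathcal P_s,\mathcal P_t)\le d(s,t)$, where $W$ is the 1-Wasserstein distance.

Coupling the two distributions gives
$$|f_s(w)-f_t(w)|\le d(s,t)\quad\text{for all }w.\tag{1}$$

**Definition 1** (Tour length): Let $\bar d=\min\{d,\Delta\}$ and
$$\Lambda(t_1,\dots,t_n)=\Delta+\min_\pi\sum_{i=2}^n\bar d(t_{\pi(i-1)},t_{\pi(i)}),$$
where $\pi$ ranges over permutations. Let $\Lambda_n$ be its expectation for $n$ independent tasks from $\Pi$.

We use two elementary facts. Suppose a path of $\bar d$-length $\ell$ visits a finite set $A$. Sorting $t_1,\dots,t_n$ by the positions of their nearest points in $A$ gives a path of length at most
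$$\ell+2\sum_i\bar d(t_i,A).\tag{2}$$
Also, for $n\ge2$, charging each task to its incoming edge and the first task to $\Delta$ gives
$$\sum_i\min_{j\ne i}\bar d(t_i,t_j)\le\Lambda(t_1,\dots,t_n).\tag{3}$$

### B. Relay Pre-training

We first need a routine whose cost is proportional to the loss it removes. The routine $\mathrm{Tune}(t,w)$ is a doubling version of randomized SGD with a final test [16]. It starts at $w$ with step size $1/\rho$ and batch size $B=\max\{1,\lceil32\alpha^2/\varepsilon^2\rceil\}$. In epoch $j=0,1,\dots$ it does the following.

1. Take $2^j$ more SGD steps, and pick one of their query points uniformly as $\hat w_j$.
2. Average $2^j$ further batch gradients at $\hat w_j$.
3. If this average has norm at most $\varepsilon/2$, stop. Output $\hat w=\hat w_j$, and keep the last iterate as the *checkpoint* $w^+$.

**Lemma 1.** *Tune stops almost surely, and $\mathbb E\|\nabla f_t(\hat w)\|^2\le\varepsilon^2$. Its expected number of rounds is at most*
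$$R=4+\frac{64\rho}{\varepsilon^2}\big(f_t(w)-\mathbb Ef_t(w^+)\big),$$
*and $\mathbb E\|w^+-w\|\le\varepsilon R/\rho$.*

*Proof:* See Appendix A.

**Algorithm 1** (Relay with parameter $n$).

1. Draw $n$ pilot tasks from $\Pi$. Order them along a path of at most twice the shortest $\bar d$-length, by walking around a minimum spanning tree. No training is done on them.
2. Define the *rank* of a task as the position of its nearest pilot, with ties between tasks broken by independent uniform tags.
3. *Pre-training.* Draw $n-1$ source tasks from $\Pi$ and run Tune on them in rank order. Each starts from its predecessor's checkpoint. It starts from $0$ if it has no predecessor or if that task is at distance at least $\Delta$. Store the checkpoints.
4. *Fine-tuning.* Rank the target, find its predecessor among the source tasks, and run Tune by the same rule.

**Theorem 1** (Achievability). *Under Assumptions 1–4, for every $\Pi$, $n\ge1$, and $\varepsilon>0$, Algorithm 1 is $\varepsilon$-accurate with budget*
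$$M=4n+\frac{256\rho\Lambda_n}{\varepsilon^2},\qquad N=4+\frac{256\rho\Lambda_n}{n\varepsilon^2}.$$
*For $n=1$ it does no pre-training.*

*Proof:* See Appendix B.

### C. The Trade-off Region

**Theorem 2** (Converse). *For every $\Pi$ and $n\ge1$ there is $\varepsilon_0=\varepsilon_0(\Pi,n,\rho,\Delta)>0$ such that, for $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate scheme with budget $(M,N)$ satisfies*
$$M+nN\ge c\,\frac{\rho\Lambda_n}{\varepsilon^2}.$$
*If the budgets count samples instead of rounds, the bound gains a factor $1+\alpha^2/\varepsilon^2$. If $\Pi$ has finite support with pairwise distances at least $\delta_0$, where $\delta_0\le\Delta$, then $\varepsilon_0=c\sqrt{\rho\delta_0}$ works for all $n$.*

*Proof:* See Appendices C and D.

For $\mu\ge0$ and $\nu>0$, call $(\mu,\nu)$ *attainable* if, for all sufficiently small $\varepsilon$, some $\varepsilon$-accurate scheme has budget $(\mu\rho/\varepsilon^2,\nu\rho/\varepsilon^2)$.

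**Theorem 3** (Trade-off region). *For every task law $\Pi$, let*
$$\mathcal R=\{(\mu,\nu):\ \mu\ge0,\ \nu>0,\ \mu+n\nu\ge\Lambda_n\text{ for all }n\ge1\}.$$
*Every attainable pair lies in $c\mathcal R$. Every pair in $C\mathcal R$ is attained by Algorithm 1.*

*Proof:* The first claim is Theorem 2. For the second, take $(\mu,\nu)\in\mathcal R$ and $n=\lfloor\mu/\nu\rfloor+1$, so that $\Lambda_n\le2n\nu$. By Theorem 1, the pair $(513n\nu,513\nu)$ is attained. If $n\ge2$, then $n\nu\le2\mu$. If $n=1$, there is no pre-training. ∎

**Remark 1.** These results have three consequences.

- **Pre-training reduces worst-case fine-tuning cost for every task law.** By separability, some finite set $A$ makes $\mathbb E\,\bar d(t,A)$ arbitrarily small. Hence (2) gives $\Lambda_n/n\to0$. Without pre-training, the cost is of order $\rho\Delta/\varepsilon^2$.
- **Knowing the task law saves at most a constant factor.** The converse lets the server use $\Pi$ and select any source tasks. Algorithm 1 uses only random ones.
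- **A single stored model gives part of the gain.** If tasks are ranked by tags alone, the target's tag can be drawn in advance, and only one checkpoint needs to be kept. The proof of Theorem 1 then gives $N=4+64\rho\varepsilon^{-2}(\Delta/n+\mathbb E\,\bar d(s,t))$, for independent $s,t\sim\Pi$. Section V shows that going much further can require more storage.

## IV. Joint Resource Management

### A. Problem Formulation and Solution

With the per-round costs of Section II-C at batch size $B$, consider
$$\text{(P1)}:\quad\min\ e_{\rm p}M+De_{\rm f}N\quad\text{s.t. some }\varepsilon\text{-accurate scheme has budget }(M,N).$$

**Corollary 1.** *Suppose $De_{\rm f}\ge e_{\rm p}$, and let $n=\lceil De_{\rm f}/e_{\rm p}\rceil$ be held fixed. For sufficiently small $\varepsilon$, the value of (P1) is $\Theta(e_{\rm p}\rho\Lambda_n/\varepsilon^2)$. Algorithm 1 with parameter $n$ attains this order.*

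*Proof:* The objective is within a factor of two of $e_{\rm p}(M+nN)$. Apply Theorems 1 and 2. ∎

Thus the number of source tasks can be set from the demand and the energy prices alone. Pre-training then receives an energy budget of the same order as all fine-tunings together. The task geometry determines the size of that budget.

### B. Scheduling Without Distances

Wasserstein distances are hard to estimate, so we also give a relay that does not use them.

**Algorithm 2** (Lowest loss first). Draw $n-1$ source tasks and start at the model $0$. At each step, estimate the loss of every unserved task at the current checkpoint. Select the task with the lowest estimate, breaking ties by random tags, and record that estimate. Run Tune on this task from the checkpoint, or from $0$ if the estimate exceeds $\Delta$.

The target later estimates its own loss at the same models, in the same order. It runs Tune, by the same starting rule, at the first step where it would have been selected. If there is no such step, it goes last.

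**Theorem 4.** *Suppose Assumptions 1–4 hold, and a common procedure estimates losses with root-mean-square error at most $\Delta n^{-3/2}$. Then Algorithm 2 is $\varepsilon$-accurate with budget $(nN,N)$, where*
$$N=4+\frac{64(4+\ln n)\rho\Lambda_n}{n\varepsilon^2}.$$
*In addition, it uses at most $n^2$ loss estimates in pre-training and $n$ in fine-tuning.*

*Proof:* See Appendix B.

The number and accuracy of these extra estimates do not depend on $\varepsilon$.

## V. Scaling Laws

Let $\Pi$ be uniform on $\mathcal X=[0,\delta]^k$ with the sup-norm, where $k\ge2$ and $\delta\le\Delta$. Write $\kappa=\rho\delta/\varepsilon^2$. In this section and in Appendix E, constants may depend on $k$.

To measure storage, let fine-tuning see only a prefix-free binary message from the server, together with side information that is independent of the instance. Storage in *bits per parameter* is the expected message length divided by $q$.

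**Theorem 5.** *Let $1\le N\le c\kappa$ and $n=(\kappa/N)^k$.*

*(a) Every $\varepsilon$-accurate scheme with fine-tuning budget $N$ needs, in expectation on a worst-case instance,*

- *at least $cnN=c\kappa^k/N^{k-1}$ pre-training rounds,*
- *at least $cn$ distinct source tasks, and*
- *at least $cn$ bits per parameter.*

*(b) If also $nN\ge\rho\Delta/\varepsilon^2$, then Algorithm 1 with rounded checkpoints has budget $(CnN,CN)$. It uses at most $Cn$ tasks and $Cn\log\kappa$ bits per parameter. Algorithm 2, with the loss estimates of Theorem 4, has the same round budget.*

*Proof:* See Appendix E.

In this range the optimal fine-tuning cost follows the power law
$$N\asymp\kappa\,(\kappa/M)^{1/(k-1)}.$$
By contrast, a single model stored with a fixed number of bits per parameter leaves $N=\Omega(\kappa)$ for large $\kappa$, however long it was pre-trained.

## VI. Conclusion

For every task law, the expected tour lengths $\Lambda_n$ determine the worst-case trade-off between pre-training and fine-tuning, up to universal constants as $\varepsilon\to0$. A relay through sampled tasks attains it. The converses use specially constructed high-dimensional losses and data distributions, so a particular network may do better. Sharp constants remain open, as do the logarithmic factors in Theorem 4 and in the storage bound.

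## Appendix

### A. Proof of Lemma 1

Write $f=f_t$ and $v=\alpha^2/B\le\varepsilon^2/32$. Let $A_j$ be the event that epoch $j$ is run, and put $a_j=2^j\Pr(A_j)$. Let $D_j$ be the expected decrease of $f$ in that epoch, counted as zero off $A_j$.

By smoothness, an SGD step from $x$ decreases $f$ in expectation by at least $(\|\nabla f(x)\|^2-v)/(2\rho)$. Hence
$$2^j\,\mathbb E\big[\|\nabla f(\hat w_j)\|^2\mathbf 1_{A_j}\big]\le2\rho D_j+va_j.\tag{4}$$
The test average has variance at most $v2^{-j}$. Markov's inequality gives
$$a_{j+1}\le\frac8{\varepsilon^2}(2\rho D_j+2va_j)\le\frac{16\rho}{\varepsilon^2}D_j+\frac{a_j}2 .$$
Since $a_0=1$, summing yields $\sum_{j\le J}a_j\le2+32\rho\varepsilon^{-2}\sum_{j\le J}D_j$.

The last sum is at most $f(w)$ because $f\ge0$, so Tune stops almost surely. By Fatou's lemma, the upper limit of that sum is at most $f(w)-\mathbb Ef(w^+)$. The expected number of rounds is therefore $2\sum_ja_j\le R$.

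At the output, $\|\nabla f(\hat w)\|^2$ is at most $\varepsilon^2/2$ plus twice the sum of the squared errors of all tests. Its expectation is at most $\varepsilon^2/2+4v\le\varepsilon^2$.

Finally, by (4), the squared norms of the stochastic gradients in the SGD steps have expected sum at most $\varepsilon^2R/16$. The expected number of steps is at most $R/2$. The Cauchy–Schwarz inequality gives $\mathbb E\|w^+-w\|\le\varepsilon R/\rho$. ∎

### B. Proofs of Theorems 1 and 4

Accuracy follows from Lemma 1. Suppose Tune is run on $t_1,\dots,t_n$ in this order, which may be adaptive, from starting points $w_1=0,w_2,\dots,w_n$. Apply Lemma 1 conditionally on the past and use Assumption 1 at the two ends. This gives
$$\sum_{i=1}^n\mathbb ER_i\le4n+\frac{64\rho}{\varepsilon^2}\,\mathbb E\Big[\Delta+\sum_{i=2}^n\big(f_{t_i}(w_i)-f_{t_{i-1}}(w_{i-1}^+)\big)\Big].\tag{5}$$

*Theorem 1.* Consider the *full run*, in which the target is inserted among the source tasks according to its rank. Each difference in (5) is at most $\bar d(t_{i-1},t_i)$. This follows from (1) when the checkpoint is inherited, and from Assumption 1 on a restart.

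Let $A$ be the pilot set. For $n\ge2$, discarding one pilot and applying (3) with symmetry gives $\mathbb E\,\bar d(t,A)\le\Lambda_n/n$. For $n=1$ this is trivial. By (2), the bracket in (5) has expectation at most $4\Lambda_n$. The full run thus takes at most $4n+256\rho\Lambda_n/\varepsilon^2$ expected rounds. The same calculation bounds the actual pre-training run on $n-1$ tasks.

Now attach to each task an independent seed that generates its tag, its samples, and its random choices. Removing the target changes nothing that precedes it in the full run. Its actual fine-tuning is therefore identical to its segment of the full run. Given the pilots, the $n$ task–seed pairs are independent, identically distributed, and treated symmetrically. The target's expected cost is thus exactly $1/n$ of the total. ∎

*Theorem 4.* In the full run of Algorithm 2 on all $n$ tasks, the target has no effect until it is selected. The same symmetry argument applies, so it remains to bound (5).

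Let $b_i=\min_{j>i}\bar d(t_i,t_j)$, and let $e_i$ be the largest absolute estimation error at $w_i^+$. The selection and restart rules give
$$f_{t_{i+1}}(w_{i+1})\le\min\Big\{\Delta,\min_{j>i}f_{t_j}(w_i^+)\Big\}+2e_i\le f_{t_i}(w_i^+)+b_i+2e_i .$$
Moreover, $\mathbb Ee_i\le\sqrt n\cdot\Delta n^{-3/2}=\Delta/n$.

We bound $\sum b_i$ as in the analysis of the nearest-neighbor heuristic [17]. Let $b_{(i)}$ be the $i$-th largest value. The tasks with the $i$ largest values, together with $t_n$, are pairwise at least $b_{(i)}$ apart. Hence $i\,b_{(i)}\le\Lambda(t_1,\dots,t_n)$. The bracket in (5) therefore has expectation at most
$$3\Delta+(1+\ln n)\Lambda_n\le(4+\ln n)\Lambda_n .$$
The same bound covers the run on $n-1$ tasks. ∎

### C. A Family of Hard Instances

**Units.** We replace $d$ by $\bar d$, which only shrinks the class of instances. We construct expected losses with $C_1$-Lipschitz gradients, for a universal $C_1$, and study points with gradient norm below $c_0=1/400$. Replacing $l(w,z)$ by $\eta\,l(w/\lambda,z)$, where
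$$\lambda=\frac{2C_1\varepsilon}{c_0\rho},\qquad\eta=\frac{4C_1\varepsilon^2}{c_0^2\rho},$$
turns these two constants into $\rho$ and $2\varepsilon$.

We accordingly measure $d$ and $\Delta$ in units of $\eta$, and $\alpha$ in units of $2\varepsilon/c_0$. Assume $\Delta\ge1$ in these units. By Markov's inequality, an $\varepsilon$-accurate scheme outputs a point with gradient norm below $c_0$ with probability at least $3/4$, for every target.

**Chains.** Fix smooth monotone functions on $[0,\infty)$ with the following properties.

- $b=1$ on $[0,1]$, $b=0$ on $[5,\infty)$, and $b'\le-1/4$ on $[2,4]$.
- $a=0$ on $[0,2]$, $a=1$ on $[3,\infty)$, and $a'\le2$.
- $\chi=0$ on $[0,3]$, $\chi$ is constant on $[22,\infty)$, $\chi\le1/16$, and $\chi'\ge c_0$ on $[4,21]$.

Chain $j$ consists of $L_j\ge1$ coordinate blocks $x_{j,i}\in\mathbb R^m$ of $w$. Each block has a *key* $v_{j,i}$, drawn independently and uniformly from the sphere of radius $10$. With $y_{j,i}=\|x_{j,i}-v_{j,i}\|$, define
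$$u_j(w)=\sum_ib(y_{j,i}),\qquad h_j(w)=\sum_i\chi(y_{j,i})\prod_{i'<i}\big(1-a(y_{j,i'})\big).$$
We say that $w$ *touches* a key if $y_{j,i}\le5$. The progress $u_j$ is at most the number of touched keys in chain $j$. The function $h_j$ points toward the next key.

At most one term of $h_j$ is nonzero, so $0\le h_j\le1/16$. Only the term of the first $i$ with $y_{j,i}\ge3$ contributes to its derivatives.

These derivatives are bounded independently of $L_j$ and $m$. Write $a_i=a(y_{j,i})$. Since $a_i\ge0$ has a bounded Hessian, $\|\nabla a_i\|^2\le Ca_i$. The squared gradient norm of $\prod_i(1-a_i)$ is thus at most
$$C\sum_ia_i\prod_{i'\ne i}(1-a_{i'})\le C,$$
because the sum is the probability of exactly one success in independent trials. In the same way, the squared Frobenius norm of the off-diagonal Hessian blocks is at most a constant times the probability of exactly two successes. The diagonal blocks are uniformly bounded. Hence $\|\nabla h_j\|^2\le C_2$ and $\|\nabla^2h_j\|\le C_2$ for a universal $C_2$.

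**Losses.** A *design* consists of the following.

- Regions $E_1,\dots,E_J\subseteq\mathcal X$ of positive mass and mutual distance at least $2$, with one chain for each.
- Smooth functions $F_t:\prod_j[0,L_j]\to[0,\Delta/2]$ such that $|F_s-F_t|\le d(s,t)/4$ and the Hessian of $w\mapsto F_t(u(w))$ is bounded by a universal constant.

Put $\vartheta_j(t)=(1-d(t,E_j))_+$, which is positive for at most one $j$. Put $G(w)=\frac12\sum_x(\|x\|-10)_+^2$, with the sum over all blocks. A sample of task $t$ is $z=(t,\xi)$, where $\xi$ is Bernoulli with mean $p=(1+\alpha^2/C_2)^{-1}$. Define
$$l(w,(t,\xi))=F_t(u(w))+G(w)+\frac\xi p\sum_j\vartheta_j(t)h_j(w).\tag{6}$$

Assumptions 1 and 2 follow from the bounds above. The gradient variance is at most $C_2(1-p)/p=\alpha^2$. For Assumption 4, give the data the metric
$$\tilde\rho\operatorname{dist}\big((s,\xi),(t,\xi')\big)=\sup_{w,\ \text{keys}}|l(w,(s,\xi))-l(w,(t,\xi'))|+\tfrac12d(s,t)+|\xi-\xi'|.$$
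It does not depend on the keys, and it makes $l$ $\tilde\rho$-Lipschitz. Coupling $\xi=\xi'$ gives $\tilde\rho W(\mathcal P_s,\mathcal P_t)\le(\frac14+\frac18+\frac12)d(s,t)$. Every choice of keys thus yields an instance.

**Lemma 2.** *If $t\in E_j$, $\partial_jF_t(u(w))\le-1$, and $\|\nabla f_t(w)\|<c_0$, then $w$ touches every key of chain $j$.*

*Proof:* Otherwise, let $i$ be the first index with $y=y_{j,i}>2$, and write $x,v$ for its block and key. As a function of $x$, we have $h_j=\chi(y)+(1-a(y))h'$ with a constant $h'\in[0,1/16]$. So $f_t-G$ depends on $x$ only through $y$, with derivative at least
$$-b'(y)+\chi'(y)-a'(y)/16 .$$
This is at least $c_0$ on $(2,21]$ and is nonnegative beyond $21$.

The vector $\nabla_xG$ has nonnegative inner product with $x-v$, so it cannot cancel this gradient. If $y>21$, then $\|x\|>11$ and $\|\nabla_xG\|>1$. In both cases $\|\nabla_xf_t\|\ge c_0$, a contradiction. ∎

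**Information.** A round is *informative for chain $j$* if its task has $\vartheta_j>0$ and one of its samples has $\xi=1$. A round with $B'$ samples is informative with probability at most $\min\{1,pB'\}$. Lower bounds on the expected number of informative rounds therefore apply to rounds and, multiplied by $1/p$, to samples.

We give the scheme extra information as follows. Whenever a submitted point or the output touches an undisclosed key, we disclose that key and call it *guessed*. If the round is informative for chain $j$, we then disclose the first undisclosed key of that chain.

The answers are determined by the disclosed keys and the samples. Indeed, an untouched key contributes nothing to $u_j$ near the query point, and it makes all later terms of $h_j$ vanish there.

**Lemma 3.** *Suppose a procedure starts with no information about $L$ keys, and $Qe^{-3m/8}\le1/2$. The probability that its first $Q$ points guess at least $g$ of these keys is at most $(2QLe^{-3m/8})^g$.*

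*Proof:* If $\|x-v\|\le5$ and $\|v\|=10$, then the angle between $x$ and $v$ has cosine at least $\sqrt3/2$. On the unit sphere of $\mathbb R^m$, the cap of points with inner product at least $\gamma$ with a fixed unit vector has measure at most $e^{-m\gamma^2/2}$ [18]. A fixed point therefore touches a uniform key with probability at most $e^{-3m/8}$.

Test the point–key pairs one at a time. Given the history, the undisclosed keys are independent, and each is uniform outside at most $Q$ such caps. Each test succeeds with conditional probability at most $2e^{-3m/8}$. A union bound over sets of $g$ tests, among at most $QL$, finishes the proof. ∎

Fix an $\varepsilon$-accurate scheme with a finite budget. Let $M_j$ count its informative pre-training rounds for chain $j$, and let $N'$ count its informative fine-tuning rounds. Call region $j$ *exposed* if $\partial_jF_t(u)\le-1$ for all $t\in E_j$ and all $u$ with $u_i\le M_i$ for $i\ne j$.

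**Lemma 4.** *For sufficiently large $m$ and every $j$,*
$$\Pr\big(j\text{ is exposed and }M_j+N'<L_j\ \big|\ t\in E_j\big)\le\tfrac12 .$$

*Proof:* Given $t\in E_j$, the expected number of points is at most $B_{\max}(M+N/\Pi(E_j))+1$. Choose $Q$ so that, for every $j$, more than $Q$ points occur with conditional probability at most $1/8$. By Lemma 3, choose $m$ so that a guess among the first $Q$ points has probability at most $1/8$.

With conditional probability at least $1/2$, no key is guessed and $\|\nabla f_t(\hat w)\|<c_0$. Fine-tuning is informative only for chain $j$, so on this event $u_i(\hat w)\le M_i$ for $i\ne j$. If $j$ is exposed, Lemma 2 shows that all its keys are touched. Since none was guessed, $M_j+N'\ge L_j$. ∎

### D. Proof of Theorem 2

Write $\mathcal W=\sum_j\mathbb EM_j+n\,\mathbb EN'$. We split the tour into two parts and give a design for each.

**Step 1: Splitting the tour.** Let $r(t)$ be the smallest radius for which the closed ball around $t$ has mass at least $1/n$. The function $r$ is 1-Lipschitz and at most $\Delta$.

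Select centers from the support of $\Pi$ as follows. Among the remaining points, choose $s_j$ with $r(s_j)$ within $\Delta/n$ of the infimum. Then remove every $t$ with $d(t,s_j)\le2(r(t)+r(s_j))$. Distinct centers satisfy
$$d(s_i,s_j)>2\big(r(s_i)+r(s_j)\big).\tag{7}$$
Their balls are disjoint and have mass at least $1/n$, so the process ends with a set $S$ of at most $n$ centers. Every $t$ in the support is within $4r(t)+2\Delta/n$ of $S$. By (2) and $\Delta\le\Lambda(S)$,
$$\Lambda_n\le5\Lambda(S)+8n\,\mathbb E\,r(t).\tag{8}$$

**Step 2: The tour through the centers.** Let $E_j$ be the closed ball of radius $r(s_j)$ around $s_j$. Assume that $\Delta$ and all distances between centers exceed $16$. By (7), the regions are then more than $8$ apart.

For $\ell=1,\dots,T=\lfloor\Delta/16\rfloor$, join two centers if their distance is at most $16\ell$. Assign each pair $(\ell,K)$, where $K$ is a component of this graph, to one index $o(\ell,K)\in K$. Let $L_j$ be the number of pairs assigned to $j$. The components at level $1$ are singletons, so $L_j\ge1$.

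Put $D_j(t)=(d(t,s_j)-r(s_j))_+$, and let $[\cdot]_0^1$ denote clipping to $[0,1]$. Define
$$\phi_{\ell,K}(t)=\Big[\ell-\tfrac14\min_{j\in K}D_j(t)\Big]_0^1,\qquad F_t(u)=T-\sum_{\ell,K}\phi_{\ell,K}(t)\frac{u_{o(\ell,K)}}{L_{o(\ell,K)}} .$$

If $D_i(t),D_j(t)<4\ell$, then (7) gives $d(s_i,s_j)<16\ell$. At each level, only the component containing a minimizer $j^*$ of $D_j(t)$ can therefore have positive weight. It follows that $0\le F_t\le T$, and that for any task $s$,
$$\sum_{\ell,K}\big(\phi_{\ell,K}(t)-\phi_{\ell,K}(s)\big)_+\le\sum_\ell\Big(\big[\ell-\tfrac14D_{j^*}(t)\big]_0^1-\big[\ell-\tfrac14D_{j^*}(s)\big]_0^1\Big)_+\le\frac{d(s,t)}4 .$$
Hence $|F_s-F_t|\le d(s,t)/4$. The coefficient of $u_j$ lies in $[-1,0]$, which gives the Hessian bound. It equals $-1$ on $E_j$, so every region is always exposed.

Lemma 4 gives $\mathbb EM_j+\mathbb E[N'\mid t\in E_j]\ge L_j/2$. Summing over $j$ and using $n\Pi(E_j)\ge1$ yields $\mathcal W\ge\frac12\sum_jL_j$.

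Let $\mathrm{comp}(\theta)$ be the number of components at distance threshold $\theta$. By Kruskal's algorithm, a minimum spanning tree of $S$ has length $\int_0^\Delta(\mathrm{comp}(\theta)-1)\,d\theta$. Doubling this tree gives
$$\Lambda(S)\le2\int_0^\Delta\mathrm{comp}(\theta)\,d\theta\le64\sum_{\ell=1}^T\mathrm{comp}(16\ell)=64\sum_jL_j .$$
For this design, then,
$$\mathcal W\ge\Lambda(S)/128.\tag{9}$$

**Step 3: The distance to the centers.** Suppose $\mathbb E\,r(t)>0$. In a general metric space, most of the mass cannot be divided into regions separated at scale $r$. We use much smaller regions, give each a full-length chain, and let the combined benefit of nearby chains saturate.

Cover $\{r>0\}$ by countably many balls, each of radius $r(x)/20$ around its center $x$. Make these sets disjoint, keep finitely many, and shrink them to compact sets by inner regularity. We obtain disjoint compact regions $E_j$ of positive mass that carry at least $3/4$ of the integral of $r$. Pick new points $s_j\in E_j$ and write $r_j=r(s_j)$. Since $r$ is 1-Lipschitz,
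$$\operatorname{diam}E_j\le r_j/8,\qquad\sum_j\Pi(E_j)r_j\ge\tfrac12\mathbb E\,r(t).\tag{10}$$

Assume that the regions are at least $2$ apart and that every $r_j\ge128$. Let $L_j=\lfloor r_j/128\rfloor\ge r_j/256$. Fix a smooth nondecreasing $\sigma$ with $\sigma(x)=x/4$ on $[0,2]$ and $\sigma=1$ on $[6,\infty)$. Define
$$H_i(t)=\Big(\frac{r_i}{16}-\frac{d(t,s_i)}4\Big)_+,\qquad V_t(\theta)=\sum_{i:\,H_i(t)>\theta}\frac{u_i}{L_i},$$
$$F_t(u)=\frac\Delta{16}-\int_0^\infty\sigma(V_t(\theta))\,d\theta .$$

We check that this is a design. Since $H_i\le\Delta/16$, we have $0\le F_t\le\Delta/16$. Each $H_i$ is $\frac14$-Lipschitz, so $V_t(\theta+d(s,t)/4)\le V_s(\theta)$. As $\sigma$ is nondecreasing and at most $1$, this gives $|F_s-F_t|\le d(s,t)/4$, however many chains overlap.

For the Hessian, $H_i(t)>0$ implies $\frac34r_i\le r(t)\le\frac54r_i$. The integrand thus vanishes for $\theta>r(t)/12$. As a function of $w$, $V_t(\theta)$ has a block-diagonal Hessian of norm at most $C/r(t)$. Since $V_t(\theta)\ge0$, we also get $\|\nabla V_t(\theta)\|^2\le CV_t(\theta)/r(t)$. Finally, $\sigma''$ vanishes when $V_t(\theta)>6$. So $\sigma(V_t(\theta))$ has Hessian norm at most $C/r(t)$, and its integral has a universally bounded Hessian.

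Let $I_j$ be the set of $i$ such that $H_i$ is positive somewhere on $E_j$. It contains $j$. For $i\in I_j$ we have $\frac78r_j\le\frac54r_i$. Hence $L_j\le3L_i$, and $E_j$ lies within distance $r_i/4+r_j/8\le r_i/2$ of $s_i$. By the definition of $r_i$,
$$\sum_{j:\,i\in I_j}\Pi(E_j)<\frac1n\quad\text{for every }i.\tag{11}$$

If $3\sum_{i\in I_j}M_i\le L_j$, then $j$ is exposed. Indeed, for $t\in E_j$ and the relevant $u$, we have $V_t(\theta)\le2$ for all $\theta\ge0$, and $H_j(t)\ge r_j/32$. Thus $-\partial_jF_t=H_j(t)/(4L_j)\ge1$. Lemma 4 now gives
$$3\sum_{i\in I_j}\mathbb EM_i+\mathbb E[N'\mid t\in E_j]\ge L_j/2 .$$
Multiply by $n\Pi(E_j)$, sum over $j$, and use (10) and (11). For this design,
$$3\mathcal W\ge n\,\mathbb E\,r(t)/1024.\tag{12}$$

**Step 4: Combining the bounds.** By (8), (9), and (12), one of the two designs has $\mathcal W\ge c\Lambda_n$. The scheme's budget holds for every choice of keys, and hence on average. Restoring units gives the bound for rounds. The bound for samples follows from $1/p\ge c(1+\alpha^2/\varepsilon^2)$.

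The centers and regions can be chosen independently of $\varepsilon$. They are finite in number, their mutual distances are positive, and every $r_j$ in Step 3 is positive. The size conditions of Steps 2 and 3 therefore hold once the unit $\eta$ is small enough.

For finite support, take the regions of Step 3 to be the atoms with $r>0$. All the quantities in the size conditions are then at least $\delta_0$, so $\delta_0\ge128\eta$ suffices. ∎

### E. Proof of Theorem 5

**Part (a).** Use the units of Appendix C. Let $L=\lceil32N\rceil$ and $g=\lfloor\delta/(16kL)\rfloor$. Then $g\ge1$ when $N\le c\kappa$. Divide the cube into $J=g^k\ge cn$ equal subcubes, and give each a chain of length $L$.

For $t$ in subcube $j$, let $\beta(t)$ be its distance to the boundary of that subcube, and put
$$F_t(u)=L-\min\Big\{1,\frac{\beta(t)}{4L}\Big\}\,u_j .$$
Let $E_j$ be the part of subcube $j$ where $\beta\ge4L$. These regions have equal mass, with total at least $(1-\frac1{2k})^k\ge\frac12$. We have $0\le F_t\le\Delta/2$ and $|F_s-F_t|\le d(s,t)/4$, so this is a design.

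Each loss (6) now involves at most one chain. We can therefore let all chains use the same $L$ blocks, with independent keys, and the arguments of Appendix C are unchanged. The model size is $q=mL$.

Condition on $t\in\bigcup_jE_j$. Let $\mathcal E$ be the event that fine-tuning takes at most $L/2$ rounds and its output touches all keys of the target's chain. The conditional expected number of rounds is at most $2N\le L/16$. Markov's inequality and Lemma 2 give
$$\Pr(\mathcal E)\ge\tfrac34-\tfrac18=\tfrac58 .$$
A procedure with no prior information about the target's keys must guess at least $L/2$ of them to achieve $\mathcal E$. By Lemma 3 with $Q=B_{\max}L+1$, for large $m$ its success probability is at most
$$(2QLe^{-3m/8})^{L/2}\le e^{-q/8}.\tag{13}$$

*Rounds.* As in Lemma 4, for large $m$ the probability of any guess in either stage is at most $1/8$. With probability at least $1/2$, the target's chain therefore had at least $L/2$ informative pre-training rounds. Its index is uniform and independent of pre-training. Hence $M\ge JL/4\ge cnN$.

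*Source tasks.* Given the pre-training record, the keys of subcubes that were never queried are still uniform. By (13), the target's subcube was queried with probability at least $\frac58-e^{-q/8}\ge\frac12$. The expected number of source tasks is thus at least $J/2$.

*Storage.* Let $\mathcal I_j$ be the mutual information, in nats, between the keys of chain $j$ and the message together with its side information. The chains have independent keys, so $\sum_j\mathcal I_j$ is at most the expected message length.

For any two laws $P,P'$, data processing gives
$$P(\mathcal E)\ln\frac1{P'(\mathcal E)}\le\mathrm{KL}(P\|P')+\ln2 .$$
Apply this given $t\in E_j$, where $P'$ makes the keys of chain $j$ independent of the message and side information. By (13),
$$\Pr(\mathcal E\mid t\in E_j)\,\frac q8\le\mathcal I_j+\ln2 .$$
Summing over $j$ shows that, for large $q$, the expected length is at least $J(5q/64-\ln2)\ge Jq/16$.

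Each of the three bounds holds on average over the keys, and hence on some instance.

**Part (b).** Return to the original units and round $n$ up. Among any $i+1$ points of the cube, two are within distance $\delta/\lfloor i^{1/k}\rfloor\le2\delta i^{-1/k}$. For any ordering of $n$ tasks, the values $b_i$ of Appendix B therefore satisfy
$$\sum_ib_i\le\sum_{i<n}2\delta i^{-1/k}\le4\delta n^{1-1/k}.$$
Applied to the nearest-neighbor ordering, this gives $\Lambda_n\le\Delta+4\delta n^{1-1/k}$, so $\rho\Lambda_n/\varepsilon^2\le CnN$. Theorem 1 gives the round budget of Algorithm 1. Using the same bound on $\sum b_i$ in the proof of Theorem 4 gives that of Algorithm 2.

For storage, round each checkpoint without bias to the grid $\frac{\varepsilon}{\rho\sqrt q}\mathbb Z^q$ before it is stored or passed on. By smoothness, this raises its expected loss by at most $\varepsilon^2/(8\rho)$. It adds at most $8n$ to (5) and preserves the symmetry between tasks.

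By the displacement bound of Lemma 1, every stored model satisfies $\rho\,\mathbb E\|w\|/\varepsilon\le CnN\le C\kappa^k$. Encode each integer grid coordinate $x$ with $O(\log(2+|x|))$ bits. By Jensen's inequality, each model takes $O(q\log\kappa)$ expected bits. The tasks and ranks are independent of the instance and count as side information. ∎

## References

[1] Z. Lyu, Y. Li, G. Zhu, J. Xu, H. V. Poor, and S. Cui, "Rethinking resource management in edge learning: A joint pre-training and fine-tuning design paradigm," arXiv:2404.00836, 2024.

[2] D. Hernandez, J. Kaplan, T. Henighan, and S. McCandlish, "Scaling laws for transfer," arXiv:2102.01293, 2021.

[3] A. Buna, F. Liu, and P. Rebeschini, "Compute-optimal pretrain–fine-tune in ridge gradient descent," arXiv:2609.16262, 2026.

[4] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Provable guarantees for gradient-based meta-learning," in *Proc. ICML*, 2019.

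[5] E. Campagne, Y. Amara-Ouali, Y. Goude, M. Mougeot, and A. Kalogeratos, "Cascaded transfer: Learning many tasks under budget constraints," arXiv:2601.21513, 2026.

[6] S. Pan, A. Castellano, Z. Shen, and E. Mallada, "Memory-computation tradeoffs in semi amortized parametric optimization," arXiv:2607.20769, 2026.

[7] V. Srinivas and A. Blum, "Competitive strategies to use 'warm start' algorithms with predictions," arXiv:2405.03661, 2024.

[8] B. Woodworth, K. Mishchenko, and F. Bach, "Two losses are better than one: Faster optimization using a cheaper proxy," in *Proc. ICML*, 2023.

[9] A. Nichol, J. Achiam, and J. Schulman, "On first-order meta-learning algorithms," arXiv:1803.02999, 2018.

[10] D. Shmoys and K. Talwar, "A constant approximation algorithm for the a priori traveling salesman problem," in *Proc. IPCO*, 2008.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

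[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[14] D. R. Karger and M. Minkoff, "Building Steiner trees with incomplete global knowledge," in *Proc. IEEE FOCS*, 2000.

[15] M. Jünger and W. Pulleyblank, "New primal and dual matching heuristics," *Algorithmica*, vol. 13, 1995.

[16] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[17] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II, "An analysis of several heuristics for the traveling salesman problem," *SIAM J. Comput.*, vol. 6, 1977.

[18] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
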